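\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dv}{div}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Lg}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}

\title{A Short Proof of Convergence for the Finsler Graph Laplacian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The Finsler graph Laplacian of Roddenberry and Baraniuk is a nonlinear operator on point clouds, and their main theorem asserts that it converges to the Finsler Laplacian uniformly over the sample.
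We give a short proof of convergence that needs fewer derivatives and admits smaller bandwidths.
It shows that the graph operator always tracks a local average of the Finsler Laplacian, so that the asserted limit holds for every function whose Finsler Laplacian is continuous.
This continuity condition is missing from the original statement.
We prove that it is necessary, and that it can fail for a smooth function on the circle.
\end{abstract}

\section{Introduction}

Graph Laplacians let one compute with a differential operator on a manifold known only through samples.
The usual constructions are linear and isotropic.
To model direction-dependent diffusion, \citet{rb2026} estimate gradients by local least squares, measure them in a Minkowski norm, and differentiate the resulting energy.
Their main theorem states that this \emph{Finsler graph Laplacian} converges to the Finsler Laplacian, almost surely and uniformly over the sample points.

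Their proof passes through two auxiliary Laplacians, expands kernel moments using the second fundamental form, and applies scalar, vector, and matrix concentration inequalities.
Three observations shorten it.
First, every sum that must be estimated is a kernel average of a bounded scalar function, so one sampling lemma suffices.
Second, on the spectrum of the local covariance, the regularized pseudoinverse is nearly a \emph{linear} function, so no eigenvectors need to be tracked.
Third, a radial kernel multiplied by the displacement is a gradient, so one integration by parts produces the divergence exactly.

The third step never expands the nonlinearity, and it reveals that the theorem needs a correction.
As printed, the theorem is false: the Finsler Laplacian of a smooth function can jump at a critical point, while the graph operator averages across the jump.
In this paper, we
\begin{enumerate}
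\item Prove that the Finsler graph Laplacian is uniformly close to a local average of the Finsler Laplacian, for every Minkowski norm and every $C^2$ function (Theorem~\ref{thm:main})
\item Deduce the conclusion of \citet{rb2026} whenever the limit is continuous, and away from critical points in all cases (Theorem~\ref{thm:main})
\item Show that their conclusion fails whenever the limit is not continuous (Proposition~\ref{prop:converse}), and give an explicit instance (Example~\ref{ex:circle}).
\end{enumerate}

\noindent{\bf Related Work.}~
The closest work is \citet{rb2026}, which contains the only earlier argument for this operator that we know of.
We share with it the standard tools of the linear theory: tangent-plane coordinates, the vanishing of odd moments, and concentration of kernel sums \citep{coifman2006,hein2007,belkin2008}.
Our bandwidth condition is the one familiar from uniform convergence of linear graph Laplacians \citep{gine2006}.
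It also appears in \citet{debaussart2026}, who treat linear operators built from a Finsler distance.

Integrating by parts against a primitive of the kernel is an idea we take from the point integral method of \citet{li2017}.
The two scales in the spectrum of a local covariance matrix are well known from local principal component analysis \citep{singer2012,wu2018}.
Viewing its entries as a discrete carr\'e du champ of the coordinate functions is customary in diffusion geometry; see, for instance, \citet{trentini2026}.
The singular behavior of the Finsler Laplacian at critical points is also well known \citep{ohta2009}.

\section{Finsler Laplacians}
\label{sec:laplacians}

Throughout, $\M\subset\R^D$ is a smooth, compact, $d$-dimensional submanifold without boundary, and $d\mu=p\,dy$ is a probability measure on $\M$, where $dy$ is the volume measure and $p>0$ is of class $C^1$.
Write $P_x$ for the orthogonal projection onto $T_x\M$, and $\nabla f(x)\in T_x\M$ for the gradient in the induced Euclidean metric.
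Fix a Minkowski norm $F$ on $\R^D$ with dual norm $F^*$, and put $J=\nabla\frac12(F^*)^2:\R^D\to\R^D$.
The map $J$ is Lipschitz, positively homogeneous of degree one, and smooth away from the origin (Appendix~\ref{app:finsler}).

For $f\in C^2(\M)$, the \emph{flux} $V(x)=P_xJ(\nabla f(x))$ is therefore a Lipschitz tangent field.
Such a field has a bounded divergence, defined almost everywhere, and
\begin{equation}
\label{eq:parts}
\int_\M g\,\dv V\,dy=-\int_\M\langle\nabla g,V\rangle\,dy
\qquad\text{for all smooth } g.
\end{equation}
The \emph{Finsler Laplacian} is the $L^2(\mu)$-gradient of the energy $E[f]=\frac12\int F^*(\nabla f)^2\,d\mu$, namely
\begin{equation}
\label{eq:laplacian}
\Delta[f]=-\frac1p\dv(pV)=-\dv V-\beta,
\qquad
\beta=\frac{\langle V,\nabla p\rangle}{p}.
\end{equation}
It is bounded, and continuous on the open set $\{\nabla f\neq0\}$.
We call $\Delta[f]$ \emph{continuous} if it agrees almost everywhere with a continuous function on all of $\M$.
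This holds for every $f$ when $F$ comes from an inner product.

\begin{remark}
\citet{rb2026} define $\Delta$ as the derivative of $E$, but print the divergence formula without the minus sign.
We keep the variational definition, which is the one that matches their graph operator and their heat equation.
As in their discrete energy, $F^*$ is the dual norm on the ambient space.
\end{remark}

\begin{example}
\label{ex:circle}
Give the unit circle $x(s)=(\sin s,-\cos s)$ the uniform measure.
Take the Randers norm $F^*(\zeta)=\|\zeta\|+\zeta_1/2$ and the height function $f=-\cos s$.
With $\tau=(\cos s,\sin s)$, we have $\nabla f=(\sin s)\tau$ and
\[
\langle J(t\tau),\tau\rangle=\frac{d}{dt}\,\frac12F^*(t\tau)^2=t\left(1\pm\tfrac12\cos s\right)^2
\qquad\text{for }\pm t>0.
\]
Hence $\Delta[f]=-\frac{d}{ds}\big[\sin s\,(1\pm\frac12\cos s)^2\big]$ for $0<\pm s<\pi$.
Its limits at $s=0$ are $-9/4$ from the right and $-1/4$ from the left.
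\end{example}

\subsection{The Finsler Graph Laplacian}

We recall the construction of \citet{rb2026}.
Let $\kappa\geq0$ be a smooth radial function on $\R^D$, not identically zero and supported in $\{\|z\|\leq R\}$, and put $\kappa_\epsilon(z)=\epsilon^{-d}\kappa(z/\epsilon)$.
Given points $\X=\{x_i\}_{i=1}^n$ on $\M$, the local covariance and cogradient are
\begin{align*}
C(x)&=\frac1{n\epsilon^2}\sum_{i=1}^n\kappa_\epsilon(x_i-x)\,(x_i-x)(x_i-x)^\top,\\
b(x)&=\frac1{n\epsilon^2}\sum_{i=1}^n\kappa_\epsilon(x_i-x)\,(f(x_i)-f(x))(x_i-x).
\end{align*}
The regularized pseudoinverse is $C^\dagger=h_\epsilon(C)$, where $h_\epsilon(\lambda)=\lambda^3/(\lambda^4+\epsilon^4)$, and $C^\dagger b$ estimates $\nabla f$.
Differentiating $\frac12\sum_iF^*\big(C^\dagger(x_i)b(x_i)\big)^2$ with respect to the value of $f$ at $x\in\X$ gives the \emph{Finsler graph Laplacian}
\begin{equation}
\label{eq:graph}
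\Lg[f](x)=-\frac1{n\epsilon^2}\sum_{i=1}^n\kappa_\epsilon(x_i-x)\,\langle\xi(x)+\xi(x_i),\,x_i-x\rangle,
\qquad
\xi=C^\dagger J(C^\dagger b).
\end{equation}

To state the result, identify $\R^d$ with the span of the first $d$ coordinate vectors $e_1,\dots,e_d$, and define
\[
m=\int_{\R^d}\kappa(v)\,v_1^2\,dv,
\qquad
\psi(z)=\frac1m\int_{\|z\|}^\infty t\,\kappa(te_1)\,dt,
\qquad
A_\epsilon u(x)=\int_\M\psi_\epsilon(y-x)\,u(y)\,dy,
\]
where $\psi_\epsilon(z)=\epsilon^{-d}\psi(z/\epsilon)$.
The kernel $\psi$ is nonnegative, radial, and supported in $\{\|z\|\le R\}$.
It satisfies
\begin{equation}
\label{eq:psi}
\nabla\psi(z)=-\frac{\kappa(z)\,z}{m},
\qquad
\int_{\R^d}\psi\,dv=-\int_{\R^d}v_1\,\partial_1\psi\,dv=1,
\end{equation}
so $A_\epsilon$ is a local average at scale $\epsilon$.

\begin{theorem}
\label{thm:main}
Let $\M$, $\mu$, $F$ and $\kappa$ be as above, and let $f\in C^2(\M)$.
For each $n$, draw $x_1,\dots,x_n$ independently from $\mu$, and suppose that $\epsilon=\epsilon_n$ satisfies
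\begin{equation}
\label{eq:bandwidth}
\epsilon\to0,\qquad n\epsilon^{d+2}/\log n\to\infty.
\end{equation}
Then
\begin{equation}
\label{eq:averaged}
\lim_{n\to\infty}\max_{1\le j\le n}\big|A_\epsilon\Delta[f](x_j)-\Lg[f](x_j)\big|=0
\quad\text{almost surely}.
\end{equation}
Consequently, if $\Delta[f]$ is continuous, then
\begin{equation}
\label{eq:uniform}
\lim_{n\to\infty}\max_{1\le j\le n}\big|\Delta[f](x_j)-\Lg[f](x_j)\big|=0
\quad\text{almost surely}.
\end{equation}
Without continuity, \eqref{eq:uniform} still holds when the maximum is restricted to the points with $\|\nabla f(x_j)\|\geq\delta$, for any fixed $\delta>0$.
\end{theorem}

The proof is in Appendix~\ref{app:proof}.

\begin{remark}
\citet[Section~2.1]{rb2026} assert \eqref{eq:uniform} for $f\in C^3$ and $\epsilon=O(\log n/n)^{1/(3d+4)}$.
Some lower bound on $\epsilon$ is intended, since $\Lg=0$ on a graph without edges.
Their proof takes a constant multiple of $(\log n/n)^{1/(3d+4)}$, which satisfies \eqref{eq:bandwidth}.
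Regularity of $p$ is likewise implicit in their statement: the operator $\Delta$ involves $\nabla p$, and their proof expands $p$ with a fourth-order remainder.
We use only $p\in C^1$.
\end{remark}

\section{The Finsler Graph Laplacian and Critical Points}
\label{sec:critical}

The continuity hypothesis for \eqref{eq:uniform} cannot be removed.
For $x,x'\in\M$, the function $y\mapsto\psi_\epsilon(y-x)-\psi_\epsilon(y-x')$ is $O(\epsilon^{-d-1}\|x-x'\|)$ and vanishes outside a set of volume $O(\epsilon^d)$.
Since $\Delta[f]$ is bounded,
\begin{equation}
\label{eq:lipschitz}
\big|A_\epsilon\Delta[f](x)-A_\epsilon\Delta[f](x')\big|=O\big(\|x-x'\|/\epsilon\big).
\end{equation}
By \eqref{eq:averaged}, the graph operator thus takes nearly equal values at sample points a distance $o(\epsilon)$ apart.

In Example~\ref{ex:circle}, each of the arcs $0<\pm s<\epsilon^2$ is missed by the sample with probability at most $\exp(-n\epsilon^2/(2\pi))$, which is summable under \eqref{eq:bandwidth}.
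Almost surely, both arcs contain sample points for all large $n$.
At two such points the values of $\Lg[f]$ differ by $o(1)$, while those of $\Delta[f]$ differ by $2+o(1)$.
Therefore
\[
\liminf_{n\to\infty}\max_{1\le j\le n}\big|\Delta[f](x_j)-\Lg[f](x_j)\big|\geq1
\quad\text{almost surely}.
\]
This contradicts the statement in \citet{rb2026}, under either sign convention for $\Delta$.
The same obstruction is present at every discontinuity.

\begin{proposition}
\label{prop:converse}
In the setting of Theorem~\ref{thm:main}, if the maximum in \eqref{eq:uniform} tends to zero in probability, then $\Delta[f]$ is continuous.
Hence \eqref{eq:uniform} holds if and only if $\Delta[f]$ is continuous.
\end{proposition}

The proof is in Appendix~\ref{app:converse}, and is not needed for Theorem~\ref{thm:main}.

\section{Conclusion}

Convergence of the Finsler graph Laplacian follows from estimating the flux to accuracy $o(\epsilon)$ and integrating by parts once.
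For $C^1$ densities and bandwidths satisfying \eqref{eq:bandwidth}, this proves the limit asserted by \citet{rb2026} in every case in which it is true, and \eqref{eq:averaged} describes the operator in the remaining cases.
The proofs of \eqref{eq:averaged} and \eqref{eq:uniform} use only that $J$ is Lipschitz.
They therefore also apply to the maps $J(\zeta)=W^\top\sigma(W\zeta)$, with $\sigma$ the ReLU, that those authors use in their neural networks.

\appendix

\section{Finsler Geometry}
\label{app:finsler}

We verify the standard properties of $J$ used above.
A Minkowski norm $F$ is positively homogeneous of degree one, and away from the origin it is positive and smooth, with $\Phi=\frac12F^2$ having positive definite Hessian.
This Hessian is homogeneous of degree zero, so by compactness of the sphere it is at least $cI$ for some $c>0$.
Integrating along a segment gives
\[
\langle\nabla\Phi(v)-\nabla\Phi(w),v-w\rangle\geq c\|v-w\|^2.
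\]
The dual norm is $F^*(\zeta)=\sup_{F(v)\le1}\langle\zeta,v\rangle$, and $\frac12(F^*)^2$ is the convex conjugate of $\Phi$, so $J=(\nabla\Phi)^{-1}$.
Thus $J$ is $c^{-1}$-Lipschitz and positively homogeneous of degree one.
It is smooth away from the origin by the inverse function theorem.

\section{Proof of Laplacian Convergence}
\label{app:proof}

All $O$ and $o$ terms in this appendix refer to $n\to\infty$ and are uniform in $x\in\M$.
For random quantities, they hold almost surely and uniformly in $x\in\X$.

\subsection{Local Kernel Sums}

By compactness, there is $r>0$ such that for every $x\in\M$, a neighborhood of $x$ in $\M$ containing $\M\cap B(x,r)$ is a graph
\[
y_x(u)=x+u+g_x(u),\qquad u\in T_x\M,\quad\|u\|<r,\quad g_x(u)\perp T_x\M.
\]
Here $g_x(u)=O(\|u\|^2)$ and $g_x'(u)=O(\|u\|)$, and the derivatives of $g_x$ up to order three are bounded uniformly in $x$.
For a function $G$ on $\M\times\M$, write
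\[
S[G](x)=\frac1n\sum_{i=1}^n\kappa_\epsilon(x_i-x)\,G(x,x_i).
\]

\begin{lemma}
\label{lem:sums}
Let $G=G_n$ be deterministic, measurable, real-valued functions with $G(x,y)=O(1)$ for $\|y-x\|\le2R\epsilon$.
Then
\begin{align}
\int_\M\kappa_\epsilon(y-x)\,G(x,y)\,dy
&=\int_{T_x\M}\kappa(v)\,G(x,y_x(\epsilon v))\,dv+O(\epsilon^2),
\label{eq:flat}\\
S[G](x)&=\int_\M\kappa_\epsilon(y-x)\,G(x,y)\,p(y)\,dy+o(\epsilon).
\label{eq:sample}
\end{align}
Moreover, \eqref{eq:flat} holds with $\psi$ in place of $\kappa$.
\end{lemma}

\begin{proof}
Substitute $y=y_x(\epsilon v)$.
Since $\|y-x\|\geq\epsilon\|v\|$, only $\|v\|\le R$ contributes.
For such $v$, Pythagoras' theorem gives $\|y-x\|/\epsilon=\|v\|+O(\epsilon^2)$, and the volume element is
$\det(I+g_x'^\top g_x')^{1/2}\epsilon^d\,dv=(1+O(\epsilon^2))\,\epsilon^d\,dv$.
Both kernels are radial and Lipschitz, so \eqref{eq:flat} follows for each.

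For \eqref{eq:sample}, we use Bernstein's inequality \citep[Chapter~2]{boucheron2013}: if $|Z|\le B$, the mean of $N$ independent copies of $Z$ differs from $\mathbb{E}Z$ by more than $s$ with probability at most $2\exp\big(-Ns^2/(2\mathbb{E}Z^2+2Bs)\big)$.
Condition on $x_j=x$.
The $n-1$ summands $\kappa_\epsilon(x_i-x)G(x,x_i)$ with $i\neq j$ are i.i.d., and their expectation is the integral in \eqref{eq:sample}.
Each is $O(\epsilon^{-d})$ and is nonzero with probability $O(\epsilon^d)$, so it has mean $O(1)$ and second moment $O(\epsilon^{-d})$.
For $0<t\le1$, the probability that their average deviates by more than $t\epsilon$ for some $j$ is therefore at most
\[
2n\exp(-ct^2n\epsilon^{d+2}),
\]
with $c>0$ a constant.
By \eqref{eq:bandwidth} this is summable in $n$, and we apply the Borel--Cantelli lemma for $t=1,\frac12,\frac13,\dots$.
Restoring the term $i=j$ and the normalization $1/n$ changes the average by $O(1/(n\epsilon^d))=o(\epsilon)$.
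\end{proof}

Taking $G=1$ gives $S[1]=O(1)$ and, by \eqref{eq:psi}, $A_\epsilon1=1+O(\epsilon^2)$.
Since $\psi_\epsilon$ is nonnegative and supported within distance $R\epsilon$ of the origin,
\begin{equation}
\label{eq:mollify}
A_\epsilon u\to u\quad\text{uniformly on compact subsets of any open set where $u$ is continuous.}
\end{equation}

\subsection{Covariance and Cogradient}

For $f_1,f_2\in C^2(\M)$, take $G(x,y)=\epsilon^{-2}(f_1(y)-f_1(x))(f_2(y)-f_2(x))$.
At $y=y_x(\epsilon v)$ with $\|v\|\le R$, expand $f_1,f_2$ to second order and $p$ to first order.
This gives
\[
G(x,y)\,p(y)=p(x)\langle\nabla f_1(x),v\rangle\langle\nabla f_2(x),v\rangle+\epsilon\,Q_x(v)+o(\epsilon),
\]
where $Q_x$ is a homogeneous cubic polynomial.
The remainder is uniform because the derivatives involved are uniformly continuous.
By radial symmetry, $\int_{T_x\M}\kappa\,Q_x\,dv=0$ and $\int_{T_x\M}\kappa(v)\,vv^\top dv=mP_x$.
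Lemma~\ref{lem:sums} now yields
\[
S[G]=mp\,\langle\nabla f_1,\nabla f_2\rangle+o(\epsilon).
\]
Every entry of $C$ and $b$ is a sum of this form, with $f_1,f_2$ chosen among $f$ and the ambient coordinate functions.
The latter have gradients $P_xe_k$.
Hence, with $a=mp(x)$,
\begin{equation}
\label{eq:moments}
C(x)=aP_x+o(\epsilon),\qquad b(x)=a\nabla f(x)+o(\epsilon).
\end{equation}
Note that $a$ is bounded above and away from zero.

\subsection{Flux Estimation}

By \eqref{eq:moments} and the min-max principle, the $d$ largest eigenvalues of $C=C(x)$ are $a+o(\epsilon)$.
For these, both $h_\epsilon(\lambda)=1/\lambda+O(\epsilon^4)$ and $\lambda/a^2$ equal $1/a+o(\epsilon)$.

If $\nu$ is a unit normal at $x$, then $\langle\nu,x_i-x\rangle=O(\epsilon^2)$ whenever $\|x_i-x\|\le R\epsilon$, so $\nu^\top C\nu=O(\epsilon^2)\,S[1]=O(\epsilon^2)$.
As $C$ is positive semidefinite, the min-max principle places its other $D-d$ eigenvalues in $[0,O(\epsilon^2)]$.
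For these, both $0\le h_\epsilon(\lambda)\le\lambda^3/\epsilon^4$ and $\lambda/a^2$ are $O(\epsilon^2)$.

Thus $h_\epsilon(\lambda)=\lambda/a^2+o(\epsilon)$ on the whole spectrum of the symmetric matrix $C$, and so
\[
C^\dagger=C/a^2+o(\epsilon)=P_x/a+o(\epsilon).
\]
With \eqref{eq:moments}, this gives $C^\dagger b=\nabla f+o(\epsilon)$.
Since $J$ is Lipschitz,
\begin{equation}
\label{eq:flux}
\xi=C^\dagger J(C^\dagger b)=\frac{V}{mp}+o(\epsilon).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}

The estimate \eqref{eq:flux} holds at all sample points at once.
Substituting it into \eqref{eq:graph} therefore costs at most $\epsilon^{-2}\cdot o(\epsilon)\cdot R\epsilon\cdot S[1]=o(1)$.
What remains is $-\epsilon^{-1}S[G]$ for the deterministic function
\[
G(x,y)=\Big\langle\frac{V(x)}{mp(x)}+\frac{V(y)}{mp(y)},\,\frac{y-x}{\epsilon}\Big\rangle.
\]
By \eqref{eq:sample}, $\Lg[f](x)=-I_1-I_2+o(1)$, where
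\begin{align*}
I_1&=\frac1{m\epsilon^2p(x)}\int_\M\kappa_\epsilon(y-x)\,\langle V(x),y-x\rangle\,p(y)\,dy,\\
I_2&=\frac1{m\epsilon^2}\int_\M\kappa_\epsilon(y-x)\,\langle V(y),y-x\rangle\,dy.
\end{align*}
Since $V(x)$ is tangent at $x$, we have $\langle V(x),y_x(\epsilon v)-x\rangle=\epsilon\langle V(x),v\rangle$.
So \eqref{eq:flat} and radial symmetry give
\[
I_1=\frac1{m\epsilon\,p(x)}\int_{T_x\M}\kappa(v)\,\langle V(x),v\rangle\,\big(p(x)+\epsilon\langle\nabla p(x),v\rangle\big)\,dv+o(1)
=\beta(x)+o(1).
\]
Since $V(y)$ is tangent at $y$, \eqref{eq:psi} and \eqref{eq:parts} give the exact identity
\[
I_2=-\int_\M\big\langle V(y),\nabla_y\psi_\epsilon(y-x)\big\rangle\,dy=A_\epsilon(\dv V)(x).
\]
Finally, $\beta$ is continuous, so $\beta=A_\epsilon\beta+o(1)$ by \eqref{eq:mollify}.
Hence
\[
\Lg[f]=-A_\epsilon(\beta+\dv V)+o(1)=A_\epsilon\Delta[f]+o(1),
\]
which is \eqref{eq:averaged}.
Changing $\Delta[f]$ on a null set almost surely changes none of its sampled values.
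The other two assertions thus follow from \eqref{eq:mollify} with $u=\Delta[f]$, on the compact sets $\M$ and $\{\|\nabla f\|\geq\delta\}$ respectively.
\qed

\section{Proof of Proposition~\ref{prop:converse}}
\label{app:converse}

At a critical point $x$, let $H:T_x\M\to\R^D$ be the derivative of the map $\nabla f:\M\to\R^D$.
Let $\mathcal{Z}$ be the set of critical points with $H\neq0$.
Near a point of $\mathcal{Z}$, all critical points belong to $\mathcal{Z}$ and lie on a $C^1$ hypersurface, so $\mathcal{Z}$ is null.
At a critical point $x$ with $H=0$, we have $V(y)=o(\|y-x\|)$, and so $\Delta[f](x)=0$.
Thus $\Delta[f]$ is defined everywhere on the dense set $\M\setminus\mathcal{Z}$.
It extends continuously to $\M$ provided that it has a limit at each critical point, equal to zero when $H=0$.

Fix a critical point $x$, and for $\zeta\neq0$ put $\phi(\zeta)=-\Tr\big(P_xJ'(\zeta)H\big)$.
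This function is continuous and positively homogeneous of degree zero.
Since $J(0)=0$ and $J'$ is bounded, the chain rule applied to \eqref{eq:laplacian} gives
\begin{equation}
\label{eq:blowup}
\Delta[f](y)=\phi(\nabla f(y))+o(1)
\qquad\text{as $y\to x$ through noncritical points.}
\end{equation}
If $H=0$, the limit is zero, as required.
Otherwise, choose $w$ with $Hw\neq0$.
We claim that the limit is $\phi(Hw)$.

Suppose not.
Then there are noncritical points $y_k\to x$ such that, with $r_k=\|\nabla f(y_k)\|\to0$, we have $\nabla f(y_k)/r_k\to\theta$ and $\phi(\theta)\neq\phi(Hw)$.
Since $\phi(\theta+tHw)\to\phi(Hw)$ as $t\to\infty$, some $v=tw$ satisfies
\[
\theta+Hv\neq0,\qquad 3\eta:=|\phi(\theta+Hv)-\phi(\theta)|>0.
\]
Identify points near $x$ with their coordinates in the chart $y_x$.
Because $\nabla f$ is $C^1$,
\[
\nabla f(y_k+r_ku)/r_k\to\theta+Hu\qquad\text{uniformly for bounded $u$.}
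\]
Let $B_k$ and $B_k'$ be the balls of radius $\rho r_k$ about $y_k$ and $y_k+r_kv$.
For a small fixed $\rho>0$ and all large $k$, \eqref{eq:blowup} shows that every value of $\Delta[f]$ on $B_k$ differs by at least $2\eta$ from every value on $B_k'$.

Each ball has $\mu$-measure at least $cr_k^d$ for some $c>0$.
Take $n=2\lceil r_k^{-d}\rceil$.
With probability at least $(1-e^{-c})^2$, the first half of the sample meets $B_k$ and the second half meets $B_k'$.
Two such sample points are at distance $O(r_k)=O(n^{-1/d})=o(\epsilon)$, so by \eqref{eq:lipschitz} the values of $A_\epsilon\Delta[f]$ there differ by $o(1)$.
Along these values of $n$, with probability bounded away from zero,
\[
\max_{1\le j\le n}\big|\Delta[f](x_j)-A_\epsilon\Delta[f](x_j)\big|\geq\eta-o(1).
\]
By \eqref{eq:averaged}, this contradicts the assumed convergence in probability.
Hence $\Delta[f]$ is continuous.
The reverse implication is part of Theorem~\ref{thm:main}.
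\qed

\end{document}
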